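\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\ba}{\mathbf{a}} \newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}} \newcommand{\hc}{\hat{\mathbf{c}}}
\newcommand{\bp}{\mathbf{p}} \newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}} \newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}} \newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}} \newcommand{\bB}{\mathbf{B}}
\newcommand{\bnu}{\boldsymbol{\nu}} \newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\one}{\mathbf{1}} \newcommand{\zero}{\mathbf{0}}
\newcommand{\E}{\mathbb{E}} \newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}} \newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}} \newcommand{\cQ}{\mathcal{Q}}
\newcommand{\hC}{\widehat{\mathbf{C}}} \newcommand{\hQ}{\widehat{\mathbb{Q}}_K}

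\title{Distributionally robust mixed-integer programming with Wasserstein
metric and incomplete data: a proof by one pair of linear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns mixed-integer problems with a biaffine loss and a random
cost vector, where each training sample is only known to lie in a polytope.
Protecting against the worst data set, and against the worst distribution in a
Wasserstein ball around it, leads to a three-level problem. Ketkov proved that
this problem is equivalent to a mixed-integer linear programming (MILP)
problem. His proof uses strong duality for Wasserstein balls, Sion's min-max
theorem and two linear programming dualizations. We prove the same theorem,
with the same MILP, from one elementary inequality and one application of
linear programming duality. The proof also produces a worst-case data set and
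a worst-case distribution. Finally, it leads to short derivations of Ketkov's
results for interval uncertainty and bandit feedback.

\medskip\noindent\textit{Keywords:} Distributionally robust optimization;
Wasserstein metric; Incomplete data; Mixed-integer programming; Linear
programming duality
\end{abstract}

\section{Introduction}\label{sec:intro}

In distributionally robust optimization (DRO), a decision is judged by its
expected loss under the least favorable member of an \textit{ambiguity set} of
distributions. Given a feasible set $X$, a loss function $\ell$ and an
ambiguity set $\cQ$ for the random cost vector $\bc$, one solves
\begin{equation}\label{eq:dro}
\min_{\bx\in X}\ \max_{\Q\in\cQ}\ \E_{\Q}\{\ell(\bx,\bc)\}.
\end{equation}
A common choice of $\cQ$ is a Wasserstein ball around the empirical
distribution of a training data set \cite{EK}.

If the data are noisy or partly missing, then the center of this ball is itself
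unknown. Ketkov \cite{Ketkov} models this situation by confining each sample to
a polytope and adding to \eqref{eq:dro} a maximization over all compatible data
sets. His main result, Theorem~1 of \cite{Ketkov}, is an exact mixed-integer
linear programming (MILP) reformulation of the resulting min-max-max problem
for biaffine losses. Our purpose is to give a simpler proof of this result.

\subsection{Related literature}\label{sec:literature}

\textbf{DRO with complete data.}
Mohajerin Esfahani and Kuhn \cite[Theorem 4.2]{EK} dualize the inner problem in
\eqref{eq:dro} by means of conic duality for moment problems. More general
strong duality theorems are due to Blanchet and Murthy \cite{BM} and to Gao and
Kleywegt \cite{GK}. Zhang, Yang and Gao \cite{ZYG} give a short proof based on
the Legendre transform and an interchangeability principle. Zhen, Kuhn and
Wiesemann \cite{ZKW} show that semi-infinite duality can be bypassed by passing
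to a pair of finite convex programs.

A second line of work describes worst-case distributions. They can be recovered
from a finite convex program \cite[Theorem 4.4]{EK}. For linear or concave
losses it suffices to move each sample to a single new point; see, e.g.,
\cite{Wang}, \cite[Lemma 1]{JKZ} and \cite[Theorem 1]{LM}.

\textbf{DRO with incomplete data.}
The proof in \cite{Ketkov}, the only one known to us, has four steps. It
(\textit{i}) applies \cite[Theorem 4.2]{EK} to the third level,
(\textit{ii}) dualizes the linear programs that appear in the resulting
constraints, (\textit{iii}) exchanges the second and third levels by Sion's
theorem \cite{Sion}, and (\textit{iv}) dualizes the maximization over the data.
Using \cite{ZYG} would change only step (\textit{i}). One could also start from
a theorem on worst-case distributions and then dualize, but that theorem would
have to be proved first.

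\subsection{Our approach and contributions}\label{sec:approach}

\textbf{Approach.}
Sion's theorem is needed in \cite{Ketkov} because dualizing the third level
alone turns a max-max problem into a max-min problem. We keep the two maxima
together and check the MILP directly. For a fixed decision, the MILP is a linear
program. Each of its feasible points bounds the worst-case loss from above, by
H\"older's inequality. Its dual variables are a data set and a displacement of
each sample, and these attain the bound.

The ingredients have precedents. The upper bound is the usual weak duality
argument for Wasserstein balls; see, e.g., \cite[Proposition 1]{GK}. The program
\eqref{eq:P} below is the one of \cite[Theorem 4.4]{EK} for an affine loss, with
the samples turned into variables. The idea of closing the duality gap through
a finite program appears in \cite{ZKW}, and that of building a worst-case
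distribution from an optimal solution of the weak dual appears in \cite{GK}.
Theorems \ref{thm:main}--\ref{thm:bandit} and the form of the MILP are due to
Ketkov. What we add is the following.

\textbf{Contributions.}
\begin{itemize}
\item In contrast to \cite{Ketkov}, our proof uses no strong duality over
measures and no min-max theorem, and it dualizes only once. The only result we
invoke is the duality theorem of linear programming.
\item In contrast to a proof based on \cite{JKZ,LM,Wang}, we never reduce a
general distribution to a discrete one. Hence, we need no conditional
distributions, no Jensen inequality and no existence theorem for optimal
couplings. The discrete form of a worst-case distribution comes out as a
conclusion.
\item The same linear program gives the two special-case theorems of
\cite{Ketkov} in a few lines each.
\end{itemize}

Section \ref{sec:problem} states the problem. The proof of the main theorem is
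entirely contained in Section \ref{sec:general}. Sections \ref{sec:interval} and
\ref{sec:bandit} treat the special cases.

\textbf{Notation.}
Bold letters denote vectors and matrices, $\one$ is the all-ones vector, and
inequalities between vectors hold componentwise. The index $k$ ranges over
$\cK:=\{1,\dots,K\}$, and $\delta_{\bc}$ is the unit mass at $\bc$.

\section{Problem formulation}\label{sec:problem}

We work under the assumptions of \cite{Ketkov}:
\begin{itemize}
\item[\textbf{A1.}] The set
$X\subseteq\R_+^{n_1}\times\mathbb{Z}_+^{n_2}$, with $n_1+n_2=n$, is defined by
finitely many linear inequalities.
\item[\textbf{A2.}] The loss has the form
$\ell(\bx,\bc)=\bc^\top\mathbf{T}\bx+\mathbf{t}_1^\top\bx+\mathbf{t}_2^\top\bc+t_0$.
\item[\textbf{A3.}] The cost vector lies in the bounded polyhedron
$\cS_0:=\{\bc\in\R^n:\bB_0\bc\le\bb_0\}$. For each $k\in\cK$, the sample $\hc_k$
lies in the nonempty polyhedron
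$\cS_k:=\{\bc\in\R^n:\bB_k\bc\le\bb_k\}\subseteq\cS_0$.
\end{itemize}

A data set $\hC=(\hc_1,\dots,\hc_K)$ is called \textit{admissible} if
$\hc_k\in\cS_k$ for all $k$. Its empirical distribution is
$\hQ:=\frac1K\sum_k\delta_{\hc_k}$.

\begin{definition}
Let $\Q'$ and $\Q$ be probability distributions on $\cS_0$, and let
$\Pi(\Q',\Q)$ be the set of their couplings, that is, of distributions on
$\cS_0\times\cS_0$ with marginals $\Q'$ and $\Q$. Their type-1 Wasserstein
distance for the $l_1$-norm is
\[
W(\Q',\Q):=\inf_{\pi\in\Pi(\Q',\Q)}\int\|\bc-\bc'\|_1\,
\pi(\mathrm{d}\bc',\mathrm{d}\bc).
\]
\end{definition}

Fix a radius $\varepsilon_K\ge0$, and let $\cQ(\hC)$ be the set of distributions
$\Q$ on $\cS_0$ with $W(\hQ,\Q)\le\varepsilon_K$. The three-level problem is
\begin{equation}\label{eq:F}\tag{\textbf{F}}
\min_{\bx\in X}\ \Phi(\bx),\qquad\text{where}\quad
\Phi(\bx):=\sup_{\hC\text{ admissible}}\ \sup_{\Q\in\cQ(\hC)}\
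\E_{\Q}\{\ell(\bx,\bc)\}.
\end{equation}
We write suprema because their attainment is part of what we prove.

\section{Solution approach}\label{sec:solution}

\subsection{General case}\label{sec:general}

The proof has two steps. First, we show that every feasible point of the MILP
gives an upper bound on $\Phi(\bx)$. Then we show that the best such bound is
attained. The second step uses the following textbook fact
\cite[Section 7.4]{Schrijver}.

\medskip\noindent\textbf{Linear programming duality.}
\textit{If the program
$\max\{\mathbf{f}^\top\by:\mathbf{A}\by\le\mathbf{d},\ y_j\ge0\ \forall j\in J\}$
is feasible and its objective is bounded above, then this program and its dual
\[
\min\big\{\mathbf{d}^\top\bw:\ \bw\ge\zero,\quad
(\mathbf{A}^\top\bw)_j\ge f_j\ \ \forall j\in J,\quad
(\mathbf{A}^\top\bw)_j=f_j\ \ \forall j\notin J\big\}
\]
both have optimal solutions, and their optimal values are equal.}
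\medskip

Put $\ba:=\mathbf{T}\bx+\mathbf{t}_2$ and $r:=\mathbf{t}_1^\top\bx+t_0$. Both
are affine in $\bx$, and $\ell(\bx,\bc)=\ba^\top\bc+r$. The MILP of
\cite{Ketkov} has the objective function
\[
g(\bx,\lambda,\bnu,\bga):=\lambda\varepsilon_K
+\frac1K\sum_k\bb_0^\top\bnu_k+\sum_k\bb_k^\top\bga_k+r
\]
and, for each $k\in\cK$, the constraints
\begin{subequations}\label{eq:D}
\begin{align}
&\tfrac1K(\ba-\bB_0^\top\bnu_k)=\bB_k^\top\bga_k,\label{eq:Da}\\
&-\lambda\one\le\ba-\bB_0^\top\bnu_k\le\lambda\one,\label{eq:Db}\\
&\bnu_k\ge\zero,\quad\bga_k\ge\zero,\quad\lambda\ge0.\label{eq:Dc}
\end{align}
\end{subequations}

\begin{lemma}\label{lem:upper}
If $(\bx,\lambda,\bnu,\bga)$ satisfies \eqref{eq:D}, then
$\Phi(\bx)\le g(\bx,\lambda,\bnu,\bga)$.
\end{lemma}

\begin{proof}
Let $\hC$ be admissible and let $\Q\in\cQ(\hC)$. Set
$\bz_k:=\ba-\bB_0^\top\bnu_k$ and $s_k:=\bb_0^\top\bnu_k+K\bb_k^\top\bga_k$.
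For all $\bc\in\cS_0$ and $k\in\cK$,
\begin{equation}\label{eq:pointwise}
\ba^\top\bc=\bnu_k^\top\bB_0\bc+K\bga_k^\top\bB_k\hc_k+\bz_k^\top(\bc-\hc_k)
\le s_k+\lambda\|\bc-\hc_k\|_1 .
\end{equation}
Here the equality follows from \eqref{eq:Da}, and the inequality from
\eqref{eq:Db} and \eqref{eq:Dc}.

Since samples may coincide, put $s(\bc'):=\min\{s_k:\hc_k=\bc'\}$ for each atom
$\bc'$ of $\hQ$. Then $\ba^\top\bc\le s(\bc')+\lambda\|\bc-\bc'\|_1$ almost
surely under any $\pi\in\Pi(\hQ,\Q)$. Integrating and taking the infimum over
$\pi$ gives
\[
\E_{\Q}\{\ba^\top\bc\}\le\frac1K\sum_k s(\hc_k)+\lambda W(\hQ,\Q)
\le\frac1K\sum_k s_k+\lambda\varepsilon_K=g(\bx,\lambda,\bnu,\bga)-r.\qedhere
\]
\end{proof}

\begin{theorem}[{\cite[Theorem 1]{Ketkov}}]\label{thm:main}
Under Assumptions \textbf{A1}--\textbf{A3}, problem \eqref{eq:F} is equivalent
to the MILP
\begin{equation}\label{eq:mip}\tag{\textbf{F}$^{(mip)}$}
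\min_{\bx,\lambda,\bnu,\bga}\big\{g(\bx,\lambda,\bnu,\bga):\
\bx\in X\text{ and \eqref{eq:D} holds}\big\}.
\end{equation}
More precisely, for every $\bx$ the minimum of $g$ subject to \eqref{eq:D} is
attained and equals $\Phi(\bx)$. Moreover, $\Phi(\bx)$ is attained by an
admissible data set and a distribution with at most $K$ atoms.
\end{theorem}

\begin{proof}
Fix $\bx$. Consider the following linear program, in which an adversary chooses
each sample $\hc_k$ and moves it by $\bp_k-\bq_k$. The dual variables are named
in brackets.
\begin{equation}\label{eq:P}\tag{\textbf{P}}
\begin{aligned}
\max_{\hc_k\in\R^n,\ \bp_k,\bq_k\in\R^n_+}\quad
&\frac1K\sum_k\ba^\top(\hc_k+\bp_k-\bq_k)+r\\
\text{s.t.}\quad
&\bB_0(\hc_k+\bp_k-\bq_k)\le\bb_0\quad\forall k\in\cK &&[\bnu_k/K]\\
&\bB_k\hc_k\le\bb_k\quad\forall k\in\cK &&[\bga_k]\\
&\frac1K\sum_k\one^\top(\bp_k+\bq_k)\le\varepsilon_K. &&[\lambda]
\end{aligned}
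\end{equation}
It is feasible, since we may take $\hc_k\in\cS_k\subseteq\cS_0$ and
$\bp_k=\bq_k=\zero$. Its objective is bounded, since $\cS_0$ is bounded. The
dual objective is $g$, and the columns of $\hc_k$, $\bp_k$ and $\bq_k$ give,
respectively, the dual constraints
\[
\tfrac1K\bB_0^\top\bnu_k+\bB_k^\top\bga_k=\tfrac1K\ba,\qquad
\bB_0^\top\bnu_k+\lambda\one\ge\ba,\qquad
-\bB_0^\top\bnu_k+\lambda\one\ge-\ba .
\]
With the sign conditions, these are exactly \eqref{eq:D}. By linear programming
duality, both programs attain a common optimal value $z^*$. Lemma
\ref{lem:upper}, applied to an optimal dual solution, gives $\Phi(\bx)\le z^*$.

Now take an optimal solution of \eqref{eq:P}, and set
$\bc_k:=\hc_k+\bp_k-\bq_k\in\cS_0$ and $\Q:=\frac1K\sum_k\delta_{\bc_k}$. The
data set $\hC$ is admissible. The coupling
$\frac1K\sum_k\delta_{(\hc_k,\bc_k)}$ has cost
$\frac1K\sum_k\|\bp_k-\bq_k\|_1\le\varepsilon_K$, so $\Q\in\cQ(\hC)$. Hence,
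$\Phi(\bx)\ge\E_{\Q}\{\ell(\bx,\bc)\}=z^*$.

Thus $\Phi(\bx)=z^*$ for every $\bx$, and so \eqref{eq:F} and \eqref{eq:mip}
have the same optimal value and the same optimal decisions. Finally, $g$ is
affine and \eqref{eq:D} is linear in $(\bx,\lambda,\bnu,\bga)$, so
\eqref{eq:mip} is an MILP by Assumption \textbf{A1}.
\end{proof}

We make three observations. First, the set $X$ enters only in the last
paragraph of the proof, so a convex $X$ yields a finite convex program. Also,
taking each $\cS_k$ to be a singleton shows that the inner supremum in
\eqref{eq:F} is attained for every admissible data set.

Second, the proof covers the $l_\infty$-norm variant mentioned in
\cite{Ketkov}. Replace the last constraint of \eqref{eq:P} by
$\bp_k+\bq_k\le\tau_k\one$ and $\frac1K\sum_k\tau_k\le\varepsilon_K$, with new
variables $\tau_k\ge0$. With multipliers $\boldsymbol{\eta}_k/K$ for the new
rows, \eqref{eq:Db} becomes
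$-\boldsymbol{\eta}_k\le\bz_k\le\boldsymbol{\eta}_k$ and
$\one^\top\boldsymbol{\eta}_k\le\lambda$. Thus $\|\bz_k\|_1\le\lambda$, which
gives \eqref{eq:pointwise} for the $l_\infty$-norm. The coupling is feasible
because $\|\bp_k-\bq_k\|_\infty\le\tau_k$.

Third, any proof must use or reprove some form of linear programming duality.
Indeed, let $K=1$, $(\bB_1,\bb_1)=(\bB_0,\bb_0)$ and $r=0$. Then
$\Phi(\bx)=\max_{\bc\in\cS_0}\ba^\top\bc$, and the theorem provides
$\bw=\bnu_1+\bga_1\ge\zero$ with $\bB_0^\top\bw=\ba$ and
$\bb_0^\top\bw\le\Phi(\bx)$. This is strong duality over the polytope $\cS_0$.

\subsection{The case of interval uncertainty and semi-bandit feedback}
\label{sec:interval}

From now on, let $X\subseteq\{0,1\}^n$, $\ell(\bx,\bc)=\bc^\top\bx$ and
$\cS_0=[\mathbf{l},\bu]$. Write $\sigma_k(\bx):=\max_{\bc\in\cS_k}\bc^\top\bx$.
For complete data, the next formula is Lemma~2 of \cite{Ketkov}; the direct
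argument below follows that of \cite[Proposition 4]{JKZ}.

\begin{lemma}\label{lem:box}
For every $\bx\in X$,
$\ \Phi(\bx)=\min\big\{\frac1K\sum_k\sigma_k(\bx)+\varepsilon_K,\ \bu^\top\bx\big\}$.
\end{lemma}

\begin{proof}
We have shown that $\Phi(\bx)$ is the optimal value of \eqref{eq:P}. At any
feasible point, $(\hc_k+\bp_k-\bq_k)^\top\bx$ is at most $\bu^\top\bx$ and at
most $\sigma_k(\bx)+\one^\top(\bp_k+\bq_k)$. Averaging over $k$ gives the upper
bound.

Conversely, let $\hc_k$ attain $\sigma_k(\bx)$, and put
$D:=\bu^\top\bx-\frac1K\sum_k\sigma_k(\bx)\ge0$. Choose $\theta\in[0,1]$ with
$\theta D=\min\{\varepsilon_K,D\}$, and set $\bq_k=\zero$ and
$\bp_k=\theta\operatorname{diag}(\bx)(\bu-\hc_k)$. Then $\hc_k+\bp_k\in\cS_0$
and $\frac1K\sum_k\one^\top\bp_k=\frac1K\sum_k\bx^\top\bp_k=\theta D$. This
point is therefore feasible, with objective value
$\frac1K\sum_k\sigma_k(\bx)+\theta D$, as required.
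\end{proof}

\begin{theorem}[{\cite[Theorem 2]{Ketkov}}]\label{thm:interval}
If $\cS_k=[\mathbf{l}_k,\bu_k]$ for all $k\in\cK$, then the optimal value of
\eqref{eq:F} is the smaller of
\[
\min_{\bx\in X}\ \frac1K\sum_k\bu_k^\top\bx+\varepsilon_K
\qquad\text{and}\qquad\min_{\bx\in X}\ \bu^\top\bx .
\]
\end{theorem}

\begin{proof}
Since $\bx\ge\zero$, we have $\sigma_k(\bx)=\bu_k^\top\bx$. Apply Lemma
\ref{lem:box} and exchange the two minima.
\end{proof}

Semi-bandit feedback is included: an observed component corresponds to an
interval of length zero, and an unobserved one to its full range in $\cS_0$.

\subsection{The case of bandit feedback}\label{sec:bandit}

Suppose further that $\cS_0=[\zero,\one]$ and that $\one^\top\bx=h\ge1$ for all
$\bx\in X$. The $k$-th observation is the total cost $S_k\in[0,h]$ of a past
decision $\bx_k\in X$, so that $\cS_k=\{\bc\in\cS_0:\bc^\top\bx_k=S_k\}$. As in
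\cite{Ketkov}, we assume:
\begin{itemize}
\item[\textbf{A4.}] The distinct past decisions
$\tilde\bx_1,\dots,\tilde\bx_V$ have pairwise disjoint supports.
\end{itemize}
Let $\tilde\bx_v$ occur $n_v$ times, with average observed cost
$\overline{S}_v$, and put $R_v:=n_v\overline{S}_v+(K-n_v)h$.

\begin{theorem}[{\cite[Theorem 3]{Ketkov}}]\label{thm:bandit}
In this setting, let $v^*$ minimize $R_v$. Then $\tilde\bx_{v^*}$ is optimal in
\eqref{eq:F}, and the optimal value is $\min\{R_{v^*}/K+\varepsilon_K,\ h\}$.
\end{theorem}

\begin{proof}
Let $\bx\in X$ and $\beta_v:=\bx^\top\tilde\bx_v/h\ge0$. By Assumption
\textbf{A4}, $\sum_v\beta_v\le1$. The vector $\one-(1-S_k/h)\bx_k$ lies in
$\cS_k$, so $\sigma_k(\bx)\ge h-(h-S_k)\,\bx^\top\bx_k/h$. Summing over $k$ and
using $Kh-R_v=n_v(h-\overline{S}_v)\ge0$, we obtain
\[
\sum_k\sigma_k(\bx)\ \ge\ Kh-\sum_v\beta_v(Kh-R_v)\ \ge\ R_{v^*}.
\]
For $\bx=\tilde\bx_{v^*}$, we have $\sigma_k(\bx)=S_k$ when $\bx_k=\bx$, and
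$\sigma_k(\bx)\le h$ otherwise. Hence, the sum equals $R_{v^*}$ at this
decision. Lemma \ref{lem:box} with $\bu^\top\bx=h$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For a fixed decision, the two adversarial levels of Ketkov's model together have
the same value as the linear program \eqref{eq:P}, and his MILP is obtained from
its dual. One pointwise inequality and linear programming duality suffice to
prove this, and an optimal solution of \eqref{eq:P} gives the worst-case data
and distribution.

The argument relies on the loss being affine in $\bc$. If the loss is a maximum
of several affine functions, then the objective of \eqref{eq:P} becomes convex
and the second step no longer applies. We leave that case, which is also outside
the scope of the theorem in \cite{Ketkov}, for future work.

\end{document}
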